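# HÖLDER STABILITY AT ALMOST EVERY TOLERANCE FOR SET-VALUED OPTIMIZATION PROBLEMS WITH EQUILIBRIUM CONSTRAINTS VIA GENERAL ORDERING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study set-valued optimization problems on a compact set, with a relatively compact objective range, an arbitrary improvement set $E$, and solvable quasi-equilibrium constraints. The constraints, including the fixed point condition, are relaxed by a tolerance $\varepsilon$, and $E$ is shifted by a tolerance $\tau$. Without convexity or constraint qualifications, we prove that the solution sets and minimal point sets are stable under uniform perturbations, apart from countably many $\varepsilon$ and, for each remaining $\varepsilon$, countably many $\tau$. For $d$ variables and $m\ge2$ criteria, we find the rate at almost every $(\varepsilon,\tau)$. The solution sets are Hölder stable with every exponent below $1/(d\,s(E))$, where $s(E)\in[1,m]$ is a dimension attached to the ordering set. For every $E$, no larger exponent holds uniformly over problems; for convex $E$, each larger exponent fails for a single problem with continuous data. We compute $s(E)$ for convex $E$ from volumes of Macbeath regions. It equals $m$ for translated pointed cones and $(m+1)/2$ for line-free convex sets with $C^{1,1}$ boundary. The minimal point sets are stable with every exponent below $1/(m(m-1))$, and this threshold is optimal when $E$ has a vertex.

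**Key words:** *set-valued optimization, approximate quasi-equilibrium constraints, improvement set, Painlevé-Kuratowski convergence, Hölder stability, Macbeath region*

**Mathematics Subject Classification:** *49K40, 90C29, 90C31, 52A20*

---

## 1 Introduction

An optimization problem with equilibrium constraints is rarely solved exactly. Its data carry errors, the equilibrium conditions are met within one tolerance, and optimality is tested within another. One therefore needs to know whether the resulting solution set is close to the one defined by the true data, and how close.

Painlevé-Kuratowski convergence is the usual way to express the first property. Huang [15] studied it for vector-valued and set-valued problems, and Lucchetti and Miglierina [18] for convex vector problems. Anh et al. [1] treated vector quasi-equilibrium problems, and Zhao, Peng and Yang [25] treated approximate equilibrium constraints. Quantitative estimates are known under additional structure, such as convexity [2, 3], growth or containment conditions [5], or semialgebraic data [9, 16]. Without such structure, Fort's theorem gives continuity for a residual set of data (see [10] for a recent instance). It gives no rate and says nothing about a prescribed problem.

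Improvement sets [8, 14] replace the ordering cone by a general ordering set $E$. Their stability theory was developed by Lalitha and Chatterjee [17], among others. Wang, Shao and Peng [24] asked whether stability survives under such orderings, and studied this question for set-valued problems with approximate quasi-equilibrium constraints. Assuming that the constraint sets converge, they obtained upper convergence of the $E$-minimal point sets for open $E$ and lower convergence for closed $E$. No improvement set is both open and closed, so these two statements never combine. Further sufficient conditions, for set optimization, appear in [20, 21].

This paper answers the question for an arbitrary ordering set and determines how that set affects the rate. We assume that the decision set is compact, the objective range is relatively compact and the exact constraints are solvable. Perturbations have size $\delta$ in a uniform sense (Definition 2.3). Unlike [24], we relax the fixed point condition along with the equilibrium inequality; Example 3.1 shows why. The results are as follows.

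(a) In Banach spaces, upper and lower convergence both hold for all but countably many feasibility tolerances $\varepsilon$ and, for each remaining $\varepsilon$, all but countably many optimality tolerances $\tau$ (Theorem 4.2).

(b) With $d$ variables and $m\ge 2$ criteria, at almost every $(\varepsilon,\tau)$ the solution set moves by $O(\delta^\gamma)$ for every $\gamma<1/(d\,s(E))$, where $s(E)$ is the *chain dimension* of $E$ (Theorem 5.2). For every $E$ this threshold is optimal among estimates that are uniform over problems. For convex $E$ it is optimal even if the constants may depend on the problem and the tolerances (Theorem 6.2).

(c) With $m\ge2$ criteria and any decision space, at almost every $(\varepsilon,\tau)$ the minimal point set moves by $O(\delta^\gamma)$ for every $\gamma<1/(m(m-1))$. This threshold is optimal if $E$ has a vertex (Theorems 5.3 and 6.3).

(d) For convex $E\subset\mathbb R^m$, the number $s(E)$ is given by a volume formula (Theorem 7.1). In particular:

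| Convex ordering set | $s(E)$ | Threshold in (b) |
|---|---|---|
| half-space | $1$ | $1/d$ |
| line-free, with $C^{1,1}$ boundary | $(m+1)/2$ | $2/(d(m+1))$ |
| translated pointed cone | $m$ | $1/(dm)$ |

Thus translated pointed cones have the worst guaranteed exponent of all ordering sets, and smooth sets have the best among line-free convex ones. To our knowledge, this dependence on the ordering set has not been identified before. We do not decide the endpoint exponents, and we do not treat Borwein proper minimality.

Several tools are borrowed. The scalarization is that of Gerth and Weidner [13, 23], and our perturbations are interleavings in the sense of [7]. The chains that define $s(E)$ are semi-ladders [12] with a margin, and resemble the sequences that define eluder dimension [22]. Macbeath regions and their relation to caps come from [4, 19]. The exponent $(m+1)/2$ reflects the cap volumes familiar from convex approximation [4, 11].

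Sect. 2 introduces the problem and the chain dimension. Sect. 3 deals with the constraint sets, and Sect. 4 with Painlevé-Kuratowski convergence. The rates are proved in Sect. 5 and their sharpness in Sect. 6. The chain dimension is computed in Sect. 7.

## 2 Preliminaries

Let $X,Y,Z,W$ be real Banach spaces, and let $A\subset X$ and $B\subset Z$ be nonempty and compact. Let $C_Y\subset Y$ and $C_W\subset W$ be closed convex pointed cones with interior points $e_Y$ and $e$. We write $\mathbb B$ for the closed unit ball. After multiplying the norms by constants, we may assume
$$e_Y+\mathbb B\subset C_Y,\qquad e+\mathbb B\subset C_W. \tag{2.1}$$
In Definition 2.4 and Sects. 5–7, $W=\mathbb R^m$ is Euclidean and $m\geq2$. The Hausdorff distance is $H$, with $H(\emptyset,\emptyset)=0$ and $H=+\infty$ if exactly one set is empty.

**Definition 2.1** ([8, 14]). A nonempty set $E\subset W$ is an *improvement set* if $0\notin E$ and $E+C_W=E$.

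Fix an improvement set $E$ and put
$$E_\tau=E+\tau e,\qquad \varphi(w)=\sup\{t\in\mathbb R: w-te\in E\}.$$

**Lemma 2.2** (cf. [13, 23]). *The function $\varphi$ is finite, $1$-Lipschitz and nondecreasing with respect to $C_W$. It is concave if $E$ is convex. Moreover,*
$$\varphi(w+te)=\varphi(w)+t,\qquad \varphi(0)\le0,\qquad \{\varphi>\tau\}\subset E_\tau\subset\{\varphi\ge\tau\}.$$

*Proof.* The set $\{t:w-te\in E\}$ is closed under decreasing $t$. By (2.1) it contains $-\|w-w_0\|$ for any $w_0\in E$. It does not contain $\|w\|$, since $0\notin E$. This gives finiteness, $\varphi(0)\le 0$ and the inclusions. Translation, monotonicity and concavity follow from the definition. The Lipschitz bound follows from $w'\in w-\|w-w'\|e+C_W$. □

Let $D\subset Y$ satisfy $D+C_Y=D$, and let $g:A\times B\times A\to Y$. Let $K:A\rightrightarrows A$, $T:A\rightrightarrows B$ and $f:A\rightrightarrows W$ have nonempty values. The constraint sets are
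$$S(\varepsilon)=\{x\in A:\ d(x,K(x))\le\varepsilon,\ \ g(x,t,y)+\varepsilon e_Y\in D\ \ \forall t\in T(x),\ \forall y\in K(x)\}.$$
They increase with $\varepsilon$ and are empty for $\varepsilon<0$. **We assume throughout that $S(0)\neq\emptyset$ and that $f(A)$ is relatively compact.** Consider the problem
$$(SOP):\qquad \min\nolimits_{E_\tau} f(x)\quad\text{s.t. } x\in S(\varepsilon).$$
With $F(\varepsilon)=f(S(\varepsilon))$, its minimal point set and solution set are
$$\operatorname{Min}(\varepsilon,\tau)=\{w\in F(\varepsilon):(F(\varepsilon)-w)\cap(-E_\tau)=\emptyset\},$$
$$\operatorname{Sol}(\varepsilon,\tau)=\{x\in S(\varepsilon):f(x)\cap \operatorname{Min}(\varepsilon,\tau)\ne\emptyset\}.$$
We take $(\varepsilon,\tau)\in[0,1]^2$. The perturbed problem (PSOP) is obtained by replacing $K,T,g,f,\varepsilon,\tau$ with $K_n,T_n,g_n,f_n,\varepsilon_n,\tau_n$. It is convenient to treat all perturbations of a given size together.

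**Definition 2.3.** A triple $(S',f',E')$ is a *$\delta$-perturbation* if, for all $\alpha\ge0$ and $x\in A$,
$$S(\alpha-\delta)\subset S'(\alpha)\subset S(\alpha+\delta),\qquad E+\delta e\subset E'\subset E-\delta e,$$
$$f'(x)\subset f(x)+\delta\mathbb B,\qquad f(x)\subset f'(x)+\delta\mathbb B.$$
Denote its solution set and minimal point set by $\operatorname{Sol}'$ and $\operatorname{Min}'$. The *moduli of stability* are the following suprema over all $\delta$-perturbations:
$$\omega_X(\delta;\varepsilon,\tau)=\sup H(\operatorname{Sol}'(\varepsilon,\tau),\operatorname{Sol}(\varepsilon,\tau)),$$
$$\omega_W(\delta;\varepsilon,\tau)=\sup H(\operatorname{Min}'(\varepsilon,\tau),\operatorname{Min}(\varepsilon,\tau)).$$

Both moduli are nondecreasing in $\delta$. The choice $E'=\operatorname{int}E$ is allowed for every $\delta>0$, so they also control weak minimal points and weak solutions.

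**Definition 2.4.** An *$\eta$-chain* for $E\subset\mathbb R^m$ is a sequence of pairs $(a_1,w_1),\dots,(a_N,w_N)$ of points of $\mathbb R^m$ such that
$$\varphi(w_j-a_i)\le\varphi(w_j-a_j)-\eta\qquad\text{whenever } i<j. \tag{2.2}$$
Let $N_E(\eta,R)$ be the greatest length of an $\eta$-chain with all its points in $R\mathbb B$. The *chain dimension* of $E$ is
$$s(E)=\sup_{R>0}\ \limsup_{\eta\downarrow0}\frac{\log N_E(\eta,R)}{\log(1/\eta)}.$$

**Remark 2.5.** Condition (2.2) says that $a_j$ improves on $w_j$ by at least $\eta$ more than any earlier $a_i$ does. It is preserved by passing to a subsequence, translating all points together, or moving any $w_j$ along $e$. It implies $\|a_i-a_j\|\ge\eta$, so $s(E)\le m$. The chain $a_j=-j\eta e$, $w_j=0$ shows $s(E)\ge1$. For a half-space, $\varphi$ is affine and $s(E)=1$.

## 3 Perturbation of the Constraint Sets for (PSOP)

In this section we show that errors in the data give perturbations in the sense of Definition 2.3. Put
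$$\vartheta_g(\lambda)=\sup\{\|g(x,t,y)-g(x,t',y')\|:\ x\in A,\ \|t-t'\|\le\lambda,\ \|y-y'\|\le\lambda\}.$$

**Theorem 3.1.** *Let $\lambda_n>0$. Suppose that*

(i) *$H(K_n(x),K(x))$, $H(T_n(x),T(x))$ and $H(f_n(x),f(x))$ are less than $\lambda_n$ for every $x\in A$;*

(ii) *$\|g_n-g\|\le\lambda_n$ on $A\times B\times A$.*

*Then (PSOP), with either minimality or weak minimality, is a $\delta_n$-perturbation of (SOP) evaluated at $(\varepsilon,\tau)$, where*
$$\delta_n=\lambda_n+\vartheta_g(\lambda_n)+|\varepsilon_n-\varepsilon|+|\tau_n-\tau|.$$

*Proof.* Let $S_n(\cdot)$ be the constraint sets for $K_n,T_n,g_n$, and put $\delta=\lambda_n+\vartheta_g(\lambda_n)$. Take $x\in S(\alpha-\delta)$. By (i), $d(x,K_n(x))\le\alpha$. Given $t'\in T_n(x)$ and $y'\in K_n(x)$, choose $t\in T(x)$ and $y\in K(x)$ within $\lambda_n$ of them. Then
$$g_n(x,t',y')+\alpha e_Y\in g(x,t,y)+(\alpha-\delta)e_Y+\delta(e_Y+\mathbb B)\subset D+C_Y=D.$$
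Hence $S(\alpha-\delta)\subset S_n(\alpha)$ for every real $\alpha$. The symmetric argument gives $S_n(\alpha)\subset S(\alpha+\delta)$. Now take $S'(\alpha)=S_n(\alpha+\varepsilon_n-\varepsilon)$ and $f'=f_n$, and let $E'$ be $E+(\tau_n-\tau)e$ or its interior. □

If $g$ is continuous, $\lambda_n\to0$ and $(\varepsilon_n,\tau_n)\to(\varepsilon,\tau)$, then $\delta_n\to0$. If $g$ is Lipschitz in $(t,y)$, then $\delta_n$ has the order of the errors in the data and tolerances.

**Remark 3.2.** Sects. 4 and 5 use only that $S(\cdot)$ is increasing and $S(0)\ne\emptyset$. They therefore also apply with the exact condition $x\in K(x)$ of [24], provided $K_n$ and $K$ have the same fixed points. The next example shows that some such restriction is needed.

**Example 3.1.** Let $A=[0,1]$, $g=g_n=0$, $D=\mathbb R_+$, $K(x)=\{x\}$ and $K_n(x)=\{(1-\frac1n)x\}$. With the exact fixed point condition, the constraint set is $A$ for the original problem and $\{0\}$ for every perturbed one, whatever $\varepsilon\ge0$ is.

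## 4 Painlevé-Kuratowski Convergence of Solutions for (PSOP)

The solution sets are not monotone in $\varepsilon$, because a larger constraint set supplies both new candidates and new points that dominate old candidates. We separate these two effects.

For $\beta\ge0$, define
$$h_\beta(w)=\sup_{a\in F(\beta)}\varphi(w-a).$$
This function is $1$-Lipschitz in $w$ and nondecreasing in $\beta$. By Lemma 2.2, a point $w\in F(\varepsilon)$ belongs to $\operatorname{Min}(\varepsilon,\tau)$ if $h_\varepsilon(w)<\tau$, and does not if $h_\varepsilon(w)>\tau$.

Choose $\Lambda\ge1$ with $|\varphi|\le\Lambda$ on $f(A)-f(A)$. For $Q\subset A\times W$ and $\alpha,\beta\geq 0$, put
$$F_Q(\alpha)=\{w:\ (x,w)\in Q\text{ and }w\in f(x)\text{ for some }x\in S(\alpha)\},$$
$$\mu_Q(\alpha,\beta)=\inf\{h_\beta(w):w\in F_Q(\alpha)\},\qquad \inf\emptyset:=\Lambda.$$
Then $|\mu_Q|\le\Lambda$, and $\mu_Q$ is nonincreasing in $\alpha$ and nondecreasing in $\beta$. For $0<\delta\le\varepsilon$, call $Q$ *$\delta$-critical at $(\varepsilon,\tau)$* if
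$$\mu_Q(\varepsilon+\delta,\varepsilon-\delta)-3\delta\ \le\ \tau\ \le\ \mu_Q(\varepsilon-\delta,\varepsilon+\delta)+3\delta. \tag{4.1}$$

**Lemma 4.1.** *Let $0<\delta\le\varepsilon$. Suppose that the graph of $f$ is covered by sets that are not $\delta$-critical at $(\varepsilon,\tau)$, and whose projections to $X$ and $W$ have diameters at most $r_X$ and $r_W$. Then*
$$\omega_X(\delta;\varepsilon,\tau)\le r_X,\qquad \omega_W(\delta;\varepsilon,\tau)\le r_W+2\delta.$$

*Proof.* Consider any two $\delta$-perturbations, marked by one and two primes. Either may be the original problem. Let $x\in S'(\varepsilon)$ and $w'\in f'(x)\cap\operatorname{Min}'(\varepsilon,\tau)$. Choose $w\in f(x)$ within $\delta$ of $w'$, and a member $Q$ of the cover containing $(x,w)$.

Each $a\in F(\varepsilon-\delta)$ is within $\delta$ of some $a'\in f'(S'(\varepsilon))$. Since $w'-a'\notin E'+\tau e$, we have $\varphi(w'-a')\le\tau+\delta$. Thus $h_{\varepsilon-\delta}(w)\le\tau+3\delta$. As $w\in F_Q(\varepsilon+\delta)$, the first inequality of (4.1) holds. The second must therefore fail. Because $\tau\le\Lambda$, there is $(\bar x,\bar w)\in Q$ with
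$$\bar x\in S(\varepsilon-\delta),\qquad \bar w\in f(\bar x),\qquad h_{\varepsilon+\delta}(\bar w)<\tau-3\delta.$$

Choose $w''\in f''(\bar x)$ within $\delta$ of $\bar w$. Every $a''\in f''(S''(\varepsilon))$ is within $\delta$ of a point of $F(\varepsilon+\delta)$. Hence $\varphi(w''-a'')<\tau-\delta$, and so $w''-a''\notin E''+\tau e$. It follows that $\bar x\in\operatorname{Sol}''(\varepsilon,\tau)$ and $w''\in\operatorname{Min}''(\varepsilon,\tau)$. Finally, $\|x-\bar x\|\le r_X$ and $\|w'-w''\|\le r_W+2\delta$. Exchanging the two perturbations finishes the proof. □

**Theorem 4.2.** *There is a countable set $I\subset[0,1]$, and for each $\varepsilon\in[0,1]\setminus I$ a countable set $J_\varepsilon$, such that*
$$\lim_{\delta\downarrow0}\omega_X(\delta;\varepsilon,\tau)=\lim_{\delta\downarrow0}\omega_W(\delta;\varepsilon,\tau)=0\qquad\text{for all }\tau\in[0,1]\setminus J_\varepsilon.$$
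*At these tolerances, if $\delta_n\to0$ in Theorem 3.1, the minimal and weak minimal point sets of (PSOP) converge to $\operatorname{cl}\operatorname{Min}(\varepsilon,\tau)$ in the Hausdorff and Painlevé-Kuratowski senses. The solution sets converge likewise to $\operatorname{cl}\operatorname{Sol}(\varepsilon,\tau)$.*

*Proof.* Let $G(\alpha)$ be an increasing family of subsets of a totally bounded set, and let $\eta>0$. Suppose that $\lim_{\delta\downarrow0}H(G(\alpha-\delta),G(\alpha+\delta))>\eta$ at $\alpha_1<\dots<\alpha_N$. Take $\delta$ so small that the intervals $[\alpha_k-\delta,\alpha_k+\delta]$ are disjoint. Choose a point of each $G(\alpha_k+\delta)$ at distance greater than $\eta$ from $G(\alpha_k-\delta)$. These points are $\eta$-separated, so $N$ is bounded. Hence the limit is zero for all but countably many $\alpha$.

For each $l\ge1$, cover the graph of $f$ by a finite family $\mathcal Q_l$ of sets whose projections have diameters at most $1/l$. Put $\mathcal Q_0=\{A\times W\}$. Let $I$ consist of $0$ and the exceptional values in $[0,1]$ of all the families $F_Q$ with $Q\in\bigcup_l\mathcal Q_l$. We have
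$$|\mu_Q(\alpha,\beta)-\mu_Q(\varepsilon,\varepsilon)|\le H(F_Q(\alpha),F_Q(\varepsilon))+H(F(\beta),F(\varepsilon)).$$
So for $\varepsilon\notin I$, both ends of (4.1) tend to $\mu_Q(\varepsilon,\varepsilon)$ as $\delta\downarrow0$. Let $J_\varepsilon$ be the set of these countably many limits. If $\tau\notin J_\varepsilon$, then for each $l$ no member of $\mathcal Q_l$ is $\delta$-critical once $\delta$ is small. Lemma 4.1 and Theorem 3.1 give the conclusions. □

The following example shows that exceptional tolerances do occur.

**Example 4.1.** Let $W=\mathbb R^2$, $e=(1,1)$, $E=e+\mathbb R^2_+$, and $S(\varepsilon)=A=\{0,1\}$ for $\varepsilon\ge0$. Take $f(x)=\{\frac32xe\}$ and $f_n(x)=\{(\frac32-\frac1n)xe\}$. At $\tau=\frac12$ the minimal point set is $\{0\}$, but the perturbed minimal point sets converge to $\{0,\frac32e\}$.

## 5 Hölder Rates of Convergence of Solutions for (PSOP)

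From now on $W=\mathbb R^m$, $m\ge2$, and $f(A)\subset R\mathbb B$. We may take $\Lambda=1+|\varphi(0)|+2R$. We write $\operatorname{meas}$ for outer Lebesgue measure on $[0,1]^2$. In this section $c$ denotes constants that depend only on $E,e,R,\sigma$ and, in Theorem 5.2, on $c_A$.

The function $\mu_Q(\varepsilon,\varepsilon)$ can oscillate, but its total rise and total fall differ by a bounded amount. It is therefore enough to bound one of them. Rises produce chains, while falls require new points in $Q$. This gives the two estimates of the next lemma.

**Lemma 5.1.** *Let $0<\delta\le1$ and $\sigma>s(E)$. Let $\Sigma_Q$ be the set of $(\varepsilon,\tau)\in[\delta,1]\times[0,1]$ at which $Q$ is $\delta$-critical. Then*

(i) *$\operatorname{meas}\Sigma_Q\le c\,\delta^{1/\sigma}$;*

(ii) *$\operatorname{meas}\Sigma_Q\le c\,(\delta+r\delta^{1/m})$ if the projection of $Q$ to $W$ has diameter at most $r$.*

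*Proof.* Put $n=\lfloor1/\delta\rfloor$, $\alpha_k=(k-1)\delta$ and $\beta_k=(k+2)\delta=\alpha_{k+3}$. Define
$$\Delta_k=\mu_Q(\alpha_k,\beta_k)-\mu_Q(\beta_k,\alpha_k)\ge0,\qquad \nu(\alpha)=\mu_Q(\alpha,\alpha).$$
For $\varepsilon\in[k\delta,(k+1)\delta]$, monotonicity confines all $\tau$ satisfying (4.1) to one interval of length $\Delta_k+6\delta$. Therefore
$$\operatorname{meas}\Sigma_Q\le6\delta+\delta\sum_{k=1}^n\Delta_k. \tag{5.1}$$
By telescoping,
$$\Big|\sum_{k=1}^n\big(\nu(\beta_k)-\nu(\alpha_k)\big)\Big|\le6\Lambda. \tag{5.2}$$
We also use an elementary fact. Let $\kappa>1$, and suppose that at most $n$ nonnegative numbers $y_k$ satisfy $\#\{k:y_k>\eta\}\le(b/\eta)^\kappa$ for all $\eta>0$. Then
$$\sum_k y_k\le\int_0^\infty\min\{n,(b/\eta)^\kappa\}\,d\eta=\frac{\kappa}{\kappa-1}\,b\,n^{1-1/\kappa}. \tag{5.3}$$

(i) Let $p_k=\sup_{w\in f(A)}(h_{\beta_k}(w)-h_{\alpha_k}(w))\in[0,2R]$. Changing the second argument of $\mu_Q$ in both terms of $\Delta_k$ gives
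$$\Delta_k\le2p_k+\nu(\alpha_k)-\nu(\beta_k). \tag{5.4}$$
If $p_k>\eta$, choose $w_k\in f(A)$ and $a_k\in F(\beta_k)$ with $\varphi(w_k-a_k)>h_{\alpha_k}(w_k)+\eta$. If $l<k$ are two such indices, congruent modulo $3$, then $a_l\in F(\alpha_k)$. So the pairs in each residue class form an $\eta$-chain, and
$$\#\{k:p_k>\eta\}\le3N_E(\eta,R)\le c\,\eta^{-\sigma}\qquad(0<\eta\le2R).$$
The count is zero for larger $\eta$. Since $\sigma>1$, (5.3) gives $\sum p_k\le cn^{1-1/\sigma}$. Now combine (5.1), (5.2) and (5.4).

(ii) Let $q_k=\min\{2\Lambda,H(F_Q(\alpha_k),F_Q(\beta_k))\}$. Changing the first argument instead gives
$$\Delta_k\le2q_k+\nu(\beta_k)-\nu(\alpha_k). \tag{5.5}$$
At most three indices satisfy $F_Q(\alpha_k)=\emptyset\ne F_Q(\beta_k)$. They contribute at most $6\Lambda$ to $\sum q_k$. For the other indices, $q_k\le r$. If such a $q_k$ exceeds $\eta$, choose a point of $F_Q(\beta_k)$ at distance greater than $\eta$ from $F_Q(\alpha_k)$. Within a residue class modulo $3$, these points are $\eta$-separated and lie in a set of diameter at most $r$. There are thus at most $c(r/\eta)^m$ such indices. By (5.3), $\sum q_k\le6\Lambda+crn^{1-1/m}$. Now combine (5.1), (5.2) and (5.5). □

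**Theorem 5.2.** *Let $d>0$. Suppose that, for each $r\in(0,1]$, the set $A$ is covered by at most $c_Ar^{-d}$ sets of diameter at most $r$; this holds if $A\subset\mathbb R^d$. Then, for $\sigma>s(E)$ and $\delta,r\in(0,1]$,*
$$\operatorname{meas}\{(\varepsilon,\tau):\omega_X(\delta;\varepsilon,\tau)>r\}\le c\,r^{-d}\delta^{1/\sigma}. \tag{5.6}$$
*Consequently, at almost every $(\varepsilon,\tau)\in[0,1]^2$,*
$$\omega_X(\delta;\varepsilon,\tau)=O(\delta^\gamma)\quad(\delta\downarrow0)\qquad\text{for every }\ 0<\gamma<\frac1{d\,s(E)}.$$

*Proof.* Cover the graph of $f$ by the sets $V\times W$, where $V\subset A$ runs through a cover as in the hypothesis. By Lemma 4.1, the set in (5.6) lies in the union of the strip $\{\varepsilon<\delta\}$ and the sets $\Sigma_{V\times W}$. Lemma 5.1(i) gives (5.6).

Given $\gamma$, choose $\sigma>s(E)$ with $\gamma d<1/\sigma$. For $\delta=2^{-l}$ and $r=2^{-l\gamma}$, the bounds (5.6) are summable in $l$. By the Borel-Cantelli lemma, almost every $(\varepsilon,\tau)$ satisfies $\omega_X(2^{-l};\varepsilon,\tau)\le2^{-l\gamma}$ for all large $l$. Monotonicity in $\delta$ gives $\omega_X=O(\delta^\gamma)$. Finally, let $\gamma$ increase to $1/(d\,s(E))$ along a sequence. □

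**Theorem 5.3.** *Let $A$ be any compact set in a Banach space. For $\sigma>s(E)$ and $\delta,r\in(0,1]$,*
$$\operatorname{meas}\{(\varepsilon,\tau):\omega_W(\delta;\varepsilon,\tau)>r+2\delta\}\le c\min\{r^{-m}\delta^{1/\sigma},\ r^{1-m}\delta^{1/m}\}.$$
*Consequently, at almost every $(\varepsilon,\tau)\in[0,1]^2$,*
$$\omega_W(\delta;\varepsilon,\tau)=O(\delta^\gamma)\quad(\delta\downarrow0)\qquad\text{for every }\ 0<\gamma<\frac1{m\min\{s(E),\,m-1\}}.$$

*Proof.* Cover $R\mathbb B$ by at most $cr^{-m}$ sets $V$ of diameter at most $r$, and apply Lemma 4.1 to the sets $A\times V$. Lemma 5.1(i) gives the first bound. Lemma 5.1(ii) gives the bound $cr^{-m}(\delta+r\delta^{1/m})$. If $\delta\le r^m$, then $\delta\le r\delta^{1/m}$, and the second bound follows. If $\delta>r^m$, then $r^{1-m}\delta^{1/m}\ge1$, and it is trivial. The last assertion follows as in Theorem 5.2. □

**Remark 5.4.** If $S(\varepsilon)$ is constant for $\varepsilon\ge0$, then all $p_k$ vanish. The proof of Theorem 5.2 then gives every exponent below $1/d$, whatever $E$ is. The factor $s(E)$ thus comes from the interaction between the ordering set and the constraints.

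## 6 Sharpness of the Hölder Rates

The lower bounds need only a simple subclass of (SOP). A *model problem* consists of a continuous single-valued $f:A\to\mathbb R^m$ and a continuous $\psi:A\to\mathbb R$ with minimum $0$. We set
$$K(x)=A,\qquad Y=\mathbb R,\qquad D=\mathbb R_+,\qquad e_Y=1,\qquad g(x,t,y)=\psi(y)-\psi(x).$$
Then $S(\varepsilon)=\{\psi\le\varepsilon\}$. We call $\psi(x)$ the *entry time* of $x$, and $(\psi(x),f(x))$ its *label*.

Adding to $g$ a constant of modulus at most $\delta$ is a $\delta$-perturbation. So, if $t$ and $t'$ are within $\delta$ of $\varepsilon$, the triangle inequality gives
$$\begin{aligned}2\omega_X(\delta;\varepsilon,\tau)&\ge H(\operatorname{Sol}(t,\tau),\operatorname{Sol}(t',\tau)),\\ 2\omega_W(\delta;\varepsilon,\tau)&\ge H(\operatorname{Min}(t,\tau),\operatorname{Min}(t',\tau)).\end{aligned} \tag{6.1}$$

Both constructions below use two kinds of labels, *probes* and *leaders*. For suitable $\tau$, a probe is minimal when it enters, and the next leader to enter dominates it.

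**Lemma 6.1.** *Let $0<\sigma<s(E)$. There is a point $w^*$ with $\varphi(w^*)=0$ and the following property. For every $\rho>0$ there are arbitrarily small $\eta>0$ and $\eta$-chains of length $N\ge\eta^{-\sigma}$ with*
$$\|a_i\|\le\rho,\qquad\|w_i-w^*\|\le\rho,\qquad\varphi(w_i-a_i)=0\qquad(1\le i\le N).$$

*Proof.* For some $\sigma'>\sigma$ and a sequence $\eta\to0$, there are $\eta$-chains of length at least $\eta^{-\sigma'}$ in a fixed ball. Move each $w_i$ along $e$ so that $\varphi(w_i-a_i)=0$. The pairs remain in a fixed bounded subset of $\mathbb R^{2m}$. Divide that subset into $O(\log^{2m}(1/\eta))$ pieces of diameter at most $1/\log(1/\eta)$. For small $\eta$, one piece contains at least $\eta^{-\sigma}$ pairs. Keep these pairs, renumber them, and translate so that $a_1=0$. Then $\varphi(w_1)=0$, and we may take for $w^*$ any cluster point of $w_1$ as $\eta\to0$. □

**Theorem 6.2.** *Let $A=[0,1]^d$ and $\gamma>1/(d\,s(E))$.*

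(i) *For every improvement set $E$ there is $R>0$ such that, for arbitrarily small $\delta>0$, some model problem with $f(A)\subset R\mathbb B$ satisfies*
$$\omega_X(\delta;\varepsilon,\tau)\ge\delta^\gamma\qquad\text{for all }(\varepsilon,\tau)\in[0,1]\times[\tfrac12,1]. \tag{6.2}$$

(ii) *If $E$ is convex, a single model problem satisfies (6.2) along a sequence $\delta_j\downarrow0$.*

*Proof.* Choose $0<\sigma<s(E)$ with $\gamma\sigma d>1$, and take $w^*$ from Lemma 6.1. We prove (ii) first. Let $\xi$ be a supergradient of the concave function $\varphi$ at $w^*$. By Lemma 2.2,
$$\varphi(w^*+v)\le\langle\xi,v\rangle\ \ \text{for all }v,\qquad\langle\xi,e\rangle=1,\qquad\|\xi\|\le1. \tag{6.3}$$

*Step 1. The labels.* Stage $0$ consists of the single leader $(0,0)$. Put $\kappa_1=1/16$.

At stage $j\ge1$, choose a partition $0=t_0<\dots<t_n=1$ of mesh at most $1/j$ that contains the entry times of all leaders of earlier stages. For $j=1$ take $n=1$. Among the values of those leaders with entry time at most $t_{k-1}$, let $b_k$ minimize $\langle\xi,\cdot\rangle$. Put
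$$\theta=\frac{\kappa_j}{2n\|e\|},\qquad\rho=\frac\theta4,\qquad o_k=b_k-k\theta e\quad(1\le k\le n).$$
Take a chain from Lemma 6.1 for this $\rho$, with $\eta=\eta_j\le\rho$ as small as Step 3 requires. Let
$$U=\tfrac\eta2\mathbb Z\cap[\tfrac12,2],\qquad t_{k,l}=t_{k-1}+\frac{l\,(t_k-t_{k-1})}{2N+1}.$$
For $1\le k\le n$, $1\le i\le N$ and $u\in U$, add
$$\text{the leader }(t_{k,2i},\ o_k+a_i)\qquad\text{and the probe }(t_{k,2i-1},\ o_k+w_i+ue).$$
End the stage by setting $\kappa_{j+1}=\min\{\kappa_j/2,\eta_j/8\}$.

By (2.1), $\|e\|\ge1$, so $k\theta\|e\|+\rho\le\kappa_j$. Hence the value of each leader of stage $j$ is within $\kappa_j$ of that of an earlier-stage leader which enters no later. Moreover, all leader values lie in $\frac18\mathbb B$, and a probe with offset $u$ has its value in $w^*+ue+\frac18\mathbb B$.

*Step 2. The domination estimate.* Let $w=o_k+w_i+ue$ be a probe value of stage $j$. We claim that every label $(t,a)$, of any stage, satisfies
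$$t<t_{k,2i}\quad\Longrightarrow\quad\varphi(w-a)\le u-\tfrac34\eta. \tag{6.4}$$
There are five cases.

- A leader of an earlier stage has $t\le t_{k-1}$. By (6.3) and the choice of $b_k$, we get $\varphi(w-a)\le u-k\theta+\rho\le u-\eta$.
- For a leader of stage $j$ with index $k'<k$, we have $\langle\xi,b_k-b_{k'}\rangle\le0$. So $\varphi(w-a)\le u-\theta+2\rho\le u-\eta$.
- A leader of stage $j$ with index $k$ has value $o_k+a_{i'}$ with $i'<i$. Then (2.2) gives $\varphi(w-a)\le u-\eta$.
- The value of a leader of a later stage is within $\sum_{j'>j}\kappa_{j'}\le\eta/4$ of the value of a leader covered by the first three cases.
- For a probe with offset $u'\ge\frac12$, we have $\varphi(w-a)\le\varphi(0)+u-u'+\frac14\le u-\frac14\le u-\eta$.

This proves (6.4).

*Step 3. Placing the labels in the cube.* Let $\Pi=[0,1]\times(\|w^*\|+2\|e\|+1)\mathbb B$. Fix a Cantor set $\mathcal C\subset(0,1)^d$ and a continuous surjection $\Gamma:\mathcal C\to\Pi$.

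At stage $j$, before choosing $\eta$, select preimages under $\Gamma$ of the finitely many points
$$(t_k,o_k)\qquad\text{and}\qquad(t_k,\ o_k+w^*+\tfrac lje),\qquad 1\le k\le n,\ \ 0\le l\le2j.$$
Within distance $1/j$ of these preimages, choose closed cubes $V_k$ and $V_{k,l}$ respectively, with nonempty interior and contained in $A\setminus\mathcal C$. Make them disjoint from each other and from all earlier cubes. This is possible because $\mathcal C$ is nowhere dense and the finitely many cubes already chosen have positive distance from it.

Assign the leaders with index $k$ to distinct points of $V_k$. For $u\in U$, choose pairwise disjoint open balls $B_{k,u}\subset V_{k,\lfloor ju\rfloor}$ of radius $3r$. Since $\#U\le4/\eta$, we can take $r=c_j\eta^{1/d}$ with $c_j>0$ independent of $\eta$. Assign the $N$ probes with indices $k,u$ to distinct points within $r$ of the centre of $B_{k,u}$. As $\gamma\sigma>1/d$, we may choose $\eta$ so small that
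$$r\ge2\delta_j^\gamma,\qquad\text{where }\ \delta_j:=\eta^\sigma\ge1/N. \tag{6.5}$$

Let $A_0$ be the closure of the set of assigned points. The assigned points are isolated in $A_0$, and all other points of $A_0$ lie in $\mathcal C$. Define $(\psi,f)$ by the labels at assigned points, and by $\Gamma$ on $A_0\cap\mathcal C$. A label of stage $j$ differs by $O(1/j)$ from the value of $\Gamma$ at a point within distance $1/j$. So $(\psi,f)$ is continuous on $A_0$. By density, (6.4) holds for the labels of all points of $A_0$.

Extend this map to a continuous map $(\tilde\psi,\tilde f):A\to\Pi$. Let $\vartheta$ be its modulus of continuity, which is continuous because $A$ is convex. Define
$$\psi(x)=\tilde\psi(x)+\vartheta(d(x,A_0)),\qquad f(x)=\tilde f(x)+\vartheta(d(x,A_0))\,e.$$
This is a model problem. If $x_0$ is a nearest point of $A_0$ to $x$, then (2.1) gives
$$\psi(x)\ge\psi(x_0),\qquad f(x)\in f(x_0)+C_W. \tag{6.6}$$
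Hence (6.4) holds for the labels of all points of $A$.

*Step 4. Instability.* Fix $j$ and $(\varepsilon,\tau)\in[0,1]\times[\frac12,1]$. There are $k$ and $i$ such that $t=t_{k,2i-1}$ and $t'=t_{k,2i}$ are both within $1/N$ of $\varepsilon$. There is also $u\in U$ with $\tau<u\le\tau+\eta/2$. Let $x_1$ carry the probe with indices $k,i,u$. By (6.4), $h_t(f(x_1))<\tau$, so $x_1\in\operatorname{Sol}(t,\tau)$.

Let $x\in S(t')$ satisfy $\|x-x_1\|<r$. A nearest point $x_0\in A_0$ lies in $B_{k,u}$, and $\psi(x_0)\le t'$ by (6.6). So $x_0$ carries a probe with indices $k,i',u$, where $i'\le i$. The leader value $o_k+a_{i'}$ belongs to $F(t')$, and therefore
$$h_{t'}(f(x))\ge h_{t'}(f(x_0))\ge\varphi(w_{i'}-a_{i'})+u=u>\tau.$$
Thus $d(x_1,\operatorname{Sol}(t',\tau))\ge r$. Now (6.1) and (6.5) prove (ii).

For (i), stop after stage $1$, where $n=1$ and $b_1=0$. The second case of Step 2 does not occur. In the first case, the Lipschitz bound gives $\varphi(w)\le u-\theta+\rho$ without (6.3). Convexity is therefore not used. The number $\eta_1$ can be arbitrarily small, and $f$ is bounded in terms of $\Pi$ and $e$ alone. □

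By (i), the estimate (5.6) fails for every $0<\sigma<s(E)$. By (ii), for convex $E$, the almost everywhere conclusion of Theorem 5.2 fails for every $\gamma>1/(d\,s(E))$.

We turn to minimal point sets. We say that $E$ *has a vertex* if $E\subset w^*+C_0$ for some $w^*\in\operatorname{cl}E$ and some closed pointed convex cone $C_0$.

**Theorem 6.3.** *Suppose that $E$ has a vertex. There is a model problem, with $A\subset\mathbb R^{m+1}$ compact and $\psi,f$ linear, such that*
$$\limsup_{\delta\downarrow0}\delta^{-\gamma}\omega_W(\delta;\varepsilon,\tau)=\infty$$
*for every $\gamma>1/(m(m-1))$ and every $(\varepsilon,\tau)\in[0,1]\times[\frac12,1]$.*

*Proof.* Since $w^*+e\in E$, we have $e\in C_0$. Choose $\xi$ and $b_0>0$ with $\langle\xi,e\rangle=1$ and $\langle\xi,v\rangle\ge b_0\|v\|$ on $C_0$. Put $V=\xi^\perp$. If $z\in V$ and $w^*+z-te\in E$, then $-t\ge b_0\|z-te\|$. Hence $\varphi(w^*)=0$, and there is $b\in(0,1]$ such that, for $z\in V$ and $\beta\in\mathbb R$,
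$$\varphi(w^*+z+\beta e)\le\beta-b\|z\|,\qquad\|z+\beta e\|\ge b\max\{\|z\|,|\beta|\}. \tag{6.7}$$
Put $c_0=b/8$ and $\ell_j=4^{-j-2}$ for $j\ge1$. Fix a unit vector $v\in V$, and let $\Omega_j$ be the closed ball in $V$ with centre $3\ell_jv$ and radius $\ell_j$.

At stage $j$, take a small $r=r_j\le\ell_j^{\,j}$. Choose a maximal $r$-separated set of *centres* $z_0,\dots,z_{L-1}\in\Omega_j$, so that $L\ge(\ell_j/r)^{m-1}$. Two distinct centres of stages $j,j'$ are at distance at least $\bar r=\max\{r_j,r_{j'}\}$.

Put $\eta=r/L$, and identify $V$ isometrically with $\mathbb R^{m-1}$. List the points $y-\beta e\in c_0r\mathbb B$ with $y\in(\eta/b)\mathbb Z^{m-1}$ and $\beta\in\eta\mathbb Z$ as $a_1,\dots,a_N$, in order of nondecreasing $\beta$. For small $r$ we have $L\ge2/b$ and $N\ge c_1L^m$, with $c_1>0$ independent of $j$. By (6.7),
$$\varphi(w^*+a_i-a_{i'})\le-\eta\qquad(i'<i). \tag{6.8}$$
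For $u=q\eta/2\in[\frac12,2]$ with $q\in\mathbb Z$, write $z(u)=z_{q\bmod L}$. For all $i,l,u$, add
$$\text{the leader }\Big(\frac{2i}{2N+1},\ z_l+a_i\Big)\quad\text{and the probe }\Big(\frac{2i-1}{2N+1},\ w^*+z(u)+ue+a_i\Big).$$
Let $A$ be the closure of the set of all labels, and let $\psi$ and $f$ be the projections onto $\mathbb R$ and $\mathbb R^m$. Then $\min\psi=0$. Leader values lie in $\frac18\mathbb B$, and probe values with offset $u$ lie in $w^*+ue+\frac18\mathbb B$.

Fix $j$ and $(\varepsilon,\tau)$. Choose $i$ so that $t=\frac{2i-1}{2N+1}$ and $t'=\frac{2i}{2N+1}$ are within $\delta_j:=1/N$ of $\varepsilon$. Choose an offset $u$ with $\tau<u\le\tau+\eta/2$, and put $w=w^*+z(u)+ue+a_i$.

Every label with entry time less than $t'$ and value $a$ satisfies $\varphi(w-a)\le u-\eta$. For a leader with centre $z(u)$, this is (6.8). For a leader with another centre, (6.7) gives $\varphi(w-a)\le u-b\bar r+2c_0\bar r\le u-\eta$. For a probe, $\varphi(w-a)\le u-\frac14$ as before. The bound extends to the closure, so $w\in\operatorname{Min}(t,\tau)$.

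Next we show that $w$ is far from $\operatorname{Min}(t',\tau)$. Distinct offsets with the same centre differ by at least $r/2$. So by (6.7), a probe of another stage or another offset has its value at distance at least $b\bar r/2-2c_0\bar r\ge2c_0r$ from $w$. Leader values are at distance at least $\frac14$ from $w$, because $\|w^*+ue\|\ge\varphi(w^*+ue)-\varphi(0)\ge\frac12$. The only points of $F(t')$ at distance less than $2c_0r$ from $w$ are therefore of the form $w^*+z(u)+ue+a_{i'}$ with $i'\le i$. The leader value $z(u)+a_{i'}$ shows that $h_{t'}\ge u>\tau$ at such a point, so it is not minimal.

By (6.1), $\omega_W(\delta_j;\varepsilon,\tau)\ge c_0r_j$. On the other hand,
$$\delta_j\le c_1^{-1}(r_j/\ell_j)^{m(m-1)}\le c_1^{-1}r_j^{(1-1/j)m(m-1)}.$$
Hence $r_j\delta_j^{-\gamma}\to\infty$ whenever $\gamma m(m-1)>1$. □

## 7 Chain Dimension of Ordering Sets

In this section we compute $s(E)$. For convex $E$ and $w\in\operatorname{cl}E=\{\varphi\ge0\}$, let
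$$M(w)=\{y\in\mathbb B:\ w+y\in\operatorname{cl}E,\ \ w-y\in\operatorname{cl}E\}.$$
This is the Macbeath region [19] at $w$, translated to the origin and truncated. For large $R$ and small $\eta$, put
$$v_E(\eta,R)=\inf\{\operatorname{vol}M(w):\ \|w\|\le R,\ \varphi(w)\ge\eta\}.$$

**Theorem 7.1.** *If $E\subset\mathbb R^m$ is a convex improvement set, then*
$$s(E)=\lim_{R\to\infty}\ \limsup_{\eta\downarrow0}\frac{\log v_E(\eta,R)}{\log\eta}.$$

*Proof.* Take an $\eta$-chain in $R\mathbb B$ with $\eta\le1$. Move each $w_j$ along $e$ so that $\varphi(w_j-a_j)=\eta/2$. All points then lie in a ball $R'\mathbb B$ independent of $\eta$, and $\varphi(w_j-a_i)<0$ for $i<j$. We claim that the sets
$$V_j=\tfrac12(a_j+w_j)+\tfrac12M(w_j-a_j)\subset(R'+1)\mathbb B$$
are disjoint. If $z\in V_i\cap V_j$ with $i<j$, then $2(z-a_i)$ and $2(w_j-z)$ both belong to $\operatorname{cl}E$. So does their midpoint $w_j-a_i$, a contradiction. Comparing volumes gives
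$$N_E(\eta,R)\le\frac{(2R'+2)^m\operatorname{vol}\mathbb B}{v_E(\eta/2,2R')}. \tag{7.1}$$

Conversely, let $\|w\|\le R$ and $\varphi(w)\ge\eta$. The convex body $P=(\operatorname{cl}E-w)\cap\mathbb B$ contains $0$ in its interior, and $M(w)=P\cap(-P)$. Let $\xi$ be the centroid of the polar body $P^\circ$. We use the classical fact that a convex body $G\subset\mathbb R^m$ with centroid $0$ satisfies $-G\subset mG$ [6, §34]. It shows that each $\zeta\in P^\circ$ satisfies $-\zeta=m\zeta'-(m+1)\xi$ for some $\zeta'\in P^\circ$. If $y\in P$ and $\langle\xi,y\rangle\ge0$, it follows that $\langle\zeta,-y\rangle\le m$ for all $\zeta\in P^\circ$, that is, $-y\in mP$. Thus
$$P\cap\{y:\langle\xi,y\rangle\ge0\}\subset mM(w). \tag{7.2}$$

Choose a maximal set $a_1,\dots,a_N\in\frac12\mathbb B$ whose pairwise differences lie outside $mM(w)$. Number it so that $\langle\xi,a_j\rangle$ is nondecreasing. For $i<j$, (7.2) gives $a_j-a_i\in\mathbb B\setminus P$, so $\varphi(w+a_j-a_i)<0$. Hence the pairs $(a_j,w+a_j)$ form an $\eta$-chain. By maximality, the sets $a_j+mM(w)$ cover $\frac12\mathbb B$. Therefore
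$$N_E(\eta,R+1)\ge\frac{(2m)^{-m}\operatorname{vol}\mathbb B}{v_E(\eta,R)}. \tag{7.3}$$
The formula follows from (7.1) and (7.3). □

**Corollary 7.2.** *Let $E\subset\mathbb R^m$ be a convex improvement set.*

(i) *If $E$ has a vertex, then $s(E)=m$.*

(ii) *If $\partial E$ is locally of class $C^{1,q-1}$ with $1<q\le2$, then $s(E)\le1+(m-1)/q$.*

(iii) *If $E$ contains no line, then $s(E)\ge(m+1)/2$.*

*Proof.* (i) We have $\varphi(w^*+\eta e)\ge\eta$ and $M(w^*+\eta e)\subset\eta\,[(C_0-e)\cap(e-C_0)]$. The set in brackets is bounded because $C_0$ is closed and pointed. So $v_E(\eta,R)=O(\eta^m)$ for large $R$.

(ii) The boundary of $E$ is a Lipschitz graph in the direction $e$, and $\varphi$ is the height above this graph. Hence $\nabla\varphi$ is locally $(q-1)$-Hölder. For $\|w\|\le R$ and $y\in\mathbb B$,
$$\varphi(w\pm y)\ge\varphi(w)-|\langle\nabla\varphi(w),y\rangle|-c_R\|y\|^q.$$
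If $\varphi(w)\ge\eta$, then $M(w)$ contains every $y\in\mathbb B$ for which both subtracted terms are at most $\eta/2$. As $\|\nabla\varphi\|\le1$, its volume is at least a constant times $\eta^{1+(m-1)/q}$.

(iii) The recession cone of $\operatorname{cl}E$ is pointed. Choose a unit vector $\xi$ whose inner product with each nonzero element of that cone is positive, and fix $w_0\in E$. The slice $G=\{w\in\operatorname{cl}E:\langle\xi,w-w_0\rangle\le1\}$ is compact. Let $w^*$ be a point of $G$ farthest from $o=w_0+\lambda\xi$, and put $\varrho=\|w^*-o\|\ge\lambda$. This inequality gives $\langle\xi,w^*-w_0\rangle\le(\operatorname{diam}G)^2/(2\lambda)$, which is less than $1$ for large $\lambda$. So, near $w^*$, the set $\operatorname{cl}E$ lies in $o+\varrho\mathbb B$.

Let $w=w^*+\eta e$ with $\eta$ small. Every $y\in M(w)$ in a fixed small neighborhood of $0$ satisfies
$$\|y\|^2+2|\langle w-o,y\rangle|\le\varrho^2-\|w-o\|^2=O(\eta).$$
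Since $M(w)$ is convex and contains $0$, this holds on all of $M(w)$ for small $\eta$. Thus $\operatorname{vol}M(w)=O(\eta^{(m+1)/2})$.

In each case the conclusion follows from Theorem 7.1. □

The first example shows the gain from rounding the Pareto cone.

**Example 7.1.** Let $C_W=\mathbb R^m_+$, $e=(1,\dots,1)$ and $\lambda>0$. Consider
$$E^{(1)}=\lambda e+\mathbb R^m_+,\qquad E^{(2)}=\{w\in\mathbb R^m_+:w_1\cdots w_m\ge\lambda^m\}.$$
Then $E^{(1)}\subset E^{(2)}\subset\operatorname{int}\mathbb R^m_+$, so both describe approximate weak Pareto optimality with accuracy $\lambda$. By Corollary 7.2, $s(E^{(1)})=m$ and $s(E^{(2)})=(m+1)/2$. By Theorems 5.2 and 6.2, the optimal thresholds for the solution sets are $1/(dm)$ and $2/(d(m+1))$, respectively.

Every intermediate value of the chain dimension also occurs.

**Example 7.2.** Let $C_W=\{(z,t)\in\mathbb R^{m-1}\times\mathbb R:t\ge\|z\|\}$, let $1\le q\le2$, and take
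$$E=\{(z,t):t\ge(1+\|z\|^q)^{1/q}\}.$$
Every $(z,t)\in M((0,1+\eta))$ satisfies $|t|\le\eta$ and $\|z\|=O(\eta^{1/q})$. Theorem 7.1 and Corollary 7.2(i), (ii) give $s(E)=1+(m-1)/q$.

The last example concerns a nonconvex ordering.

**Example 7.3.** Let $C_W=\mathbb R^m_+$, $e=(1,\dots,1)$ and $1\le k<m$. Let $E$ consist of the vectors with at least $k$ coordinates greater than or equal to $1$. Then
$$\varphi(w)=\max_{\#I=k}\ \min_{l\in I}w_l-1.$$
Group the pairs of an $\eta$-chain according to a set $I$ that attains the maximum at $w_j-a_j$. Within a group, the projections of the $a_j$ to $\mathbb R^I$ are $\eta$-separated. Hence $s(E)\le k$.

Conversely, list the points $a_j$ of $(\eta\mathbb Z^k\cap[0,1]^k)\times\{0\}$ by nonincreasing coordinate sum. Obtain $w_j$ from $a_j$ by replacing its last $m-k$ coordinates with $-1$. For $i<j$, one of the first $k$ coordinates of $a_j-a_i$ is at most $-\eta$, so this is an $\eta$-chain when $\eta\le1$. Thus $s(E)=k$, and Theorem 5.2 gives every exponent below $1/(dk)$, however many criteria there are.

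## References

[1] L.Q. Anh, T. Bantaojai, N.V. Hung, et al., Painlevé-Kuratowski convergences of the solution sets for generalized vector quasi-equilibrium problems, *Computational and Applied Mathematics* 37 (2018) 3832–3845.

[2] L.Q. Anh, K.T. Nguyen and T.N. Tam, On Hölder continuity of approximate solution maps to vector equilibrium problems, *Turkish Journal of Mathematics* 41 (2017) 1591–1607.

[3] H. Attouch and R.J.-B. Wets, Quantitative stability of variational systems: III. ε-approximate solutions, *Mathematical Programming* 61 (1993) 197–214.

[4] I. Bárány and D.G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika* 35 (1988) 274–291.

[5] E.M. Bednarczuk, Stability analysis for parametric vector optimization problems, *Dissertationes Mathematicae* 442 (2007).

[6] T. Bonnesen and W. Fenchel, *Theory of Convex Bodies*, BCS Associates, Moscow, Idaho, 1987.

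[7] F. Chazal, D. Cohen-Steiner, M. Glisse, L.J. Guibas and S.Y. Oudot, Proximity of persistence modules and their diagrams, in: *Proceedings of the 25th Symposium on Computational Geometry*, 2009, pp. 237–246.

[8] M. Chicco, F. Mignanego, L. Pusillo and S. Tijs, Vector optimization problems via improvement sets, *Journal of Optimization Theory and Applications* 150 (2011) 516–529.

[9] A. Daniilidis and C.H.J. Pang, Continuity and differentiability of set-valued maps revisited in the light of tame geometry, *Journal of the London Mathematical Society* 83 (2011) 637–658.

[10] U. Deepan, P. Kumam and P. Chaipunya, Stability of ideal Nash equilibrium points in generalized multi-criteria games, interval-valued games, and existence in single-leader–multi-follower problems, arXiv:2610.41439, 2026.

[11] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* 10 (1974) 227–236.

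[12] G. Fabiański, M. Pilipczuk, S. Siebertz and S. Toruńczyk, Progressive algorithms for domination and independence, in: *Proceedings of STACS 2019*, LIPIcs 126, 2019.

[13] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *Journal of Optimization Theory and Applications* 67 (1990) 297–320.

[14] C. Gutiérrez, B. Jiménez and V. Novo, Improvement sets and vector optimization, *European Journal of Operational Research* 223 (2012) 304–311.

[15] X.X. Huang, Stability in vector-valued and set-valued optimization, *Mathematical Methods of Operations Research* 52 (2000) 185–193.

[16] L. Jiao, J.H. Lee and T.-S. Pham, Pareto optimality under nondegeneracy at infinity, arXiv:2610.24983, 2026.

[17] C.S. Lalitha and P. Chatterjee, Stability and scalarization in vector optimization using improvement sets, *Journal of Optimization Theory and Applications* 166 (2015) 825–843.

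[18] R.E. Lucchetti and E. Miglierina, Stability for convex vector optimization problems, *Optimization* 53 (2004) 517–528.

[19] A.M. Macbeath, A theorem on non-homogeneous lattices, *Annals of Mathematics* 56 (1952) 269–293.

[20] Z.Y. Peng, C.Y. Shao, Y. Zeng and Y.B. Xiao, Painlevé-Kuratowski stability of approximate solution sets for perturbed set optimization problems under general ordering sets by recession cone, *Taiwanese Journal of Mathematics* 28 (2024) 611–636.

[21] Z.Y. Peng, Y. Zeng, T.D. Chuong, S. Yun and X. Yang, Solution stability and well-posedness for classes of parametric set optimization problems, *Journal of Optimization Theory and Applications* 208 (2026), article 17.

[22] D. Russo and B. Van Roy, Eluder dimension and the sample complexity of optimistic exploration, in: *Advances in Neural Information Processing Systems* 26, 2013.

[23] C. Tammer and C. Zălinescu, Lipschitz properties of the scalarization function and applications, *Optimization* 59 (2010) 305–319.

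[24] J.J. Wang, C.Y. Shao and Z.Y. Peng, Stability and scalarization for perturbed set-valued optimization problems with constraints via general ordering sets, *Pacific Journal of Optimization* 15 (2019) 529–549.

[25] Y. Zhao, Z.Y. Peng and X.M. Yang, Semicontinuity and convergence for vector optimization problems with approximate equilibrium constraints, *Optimization* 65 (2016) 1397–1415.
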